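# The Exact Value of Discounted One-Sided Partially Observable Games Is Undecidable with a Single Hidden Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether discounted, one-sided, zero-sum, partially observable stochastic games (POSGs) can be solved exactly when their belief space is a line segment. We prove that they cannot, even if the hidden state is one bit that never changes and all actions are public. This is the classical repeated game of Aumann and Maschler. For every rational discount factor, we construct a fixed pair of payoff matrices for which comparing the value at a rational prior with a rational threshold is undecidable. In the same game, computing the value to within $2^{-k}$, with $k$ in unary, is PSPACE-hard. Moreover, at some rational prior the informed player has no computable optimal strategy. The results extend to every uncontrolled rational two-state Markov chain whose transition matrix has distinct rows. If the rows are equal, the value can be computed in polynomial time. Our main tool is a construction that forces the belief to execute an arbitrary two-stack machine under optimal play.

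## Introduction

In intrusion response, patrolling, and many other conflicts, one side knows the state of a system while the other has to infer it. One-sided POSGs are the standard model of such interactions (Horák et al. 2023). Their value is a function of the uninformed player's *belief*, and practical solvers approximate this function from finitely many beliefs. In particular, Hammar and Alpcan (2026) aggregate the belief space into representative beliefs and show that the error vanishes as the aggregation is refined.

The need for approximation is usually attributed to the dimension of the belief space. Games with two states, where the belief is a single number, are regarded as the easy case. Hammar and Alpcan, for example, obtain their reference value function from a two-state instance. In this paper, we ask whether at least this case admits an exact method, or an aggregation that never has to round a belief.

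Two-state games have long been studied one example or one class at a time. For repeated games with incomplete information (Aumann and Maschler 1995), Mayberry (1967) found a discounted example whose value function has a dense set of kinks. For games where the state follows a Markov chain (Renault 2006), a single two-state example is the subject of (Hörner et al. 2010) and (Bressaud and Quas 2017), which solve it for ranges of its parameter. On the positive side, Ashkenazi-Golan, Rainer, and Solan (2020) give a finite procedure for two-state Markov chain games in the limit where the time between stages vanishes. Finite-horizon games are solved by linear programs whose size is exponential in the horizon (Li and Shamma 2014).

The known impossibility results do not reach these games. The exact discounted value of a partially observable Markov decision process (POMDP) is undecidable (Madani, Hanks, and Condon 2003). The underlying problem for probabilistic automata remains undecidable with a fixed number of states (Blondel and Canterini 2003), which has been reduced to single digits (Rote 2025). These proofs compute with products of controlled transition matrices in a belief space of several dimensions. The known PSPACE-hardness proofs let the number of states grow, whether the hidden variable moves (Papadimitriou and Tsitsiklis 1987) or is static (Bovy et al. 2026). To our knowledge, undecidability was not known for two-state one-sided POSGs, nor for discounted Aumann–Maschler games with any number of states.

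We show that neither dimension nor controlled transitions are needed. The informed player's decisions about what to reveal are enough to carry out any computation. Our contributions are as follows.

- We prove that a two-state game with public actions can reproduce the optimal costs and decisions of any two-stack machine with choices and coin flips, where the machine's costs are discounted by a small factor.
- We classify all uncontrolled rational two-state chains, for every rational discount factor. If the transition matrix has equal rows, the exact value takes polynomial time. Otherwise it is undecidable, already for one fixed game.
- For this game, we show that exponentially small error is PSPACE-hard to achieve, that optimal play can be uncomputable, and that aggregation without rounding has no computable size bound.
- We prove that the exact value of a fixed two-state Aumann–Maschler game over a given finite horizon is PSPACE-hard.

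## Two-State Games with One-Sided Partial Observability

A *two-state game* consists of the state space $\{0,1\}$, finite action sets $\mathcal A_1$ and $\mathcal A_2$, rewards $r(s,a,j)$, a $2\times2$ stochastic matrix $P$, and a discount factor $\gamma\in(0,1)$. All numbers are rational. The initial state is $1$ with probability $b\in[0,1]$.

At time $t=0,1,\dots$, the players simultaneously select $a_t\in\mathcal A_1$ and $j_t\in\mathcal A_2$, and Player 2 pays $\gamma^t r(s_t,a_t,j_t)$ to Player 1. The state then moves according to $P$, regardless of the actions. Both players observe all past actions. Player 2 also observes the states, whereas Player 1 observes neither states nor rewards.

This is the one-sided POSG whose observation is the last action of Player 2. When $P$ is the identity matrix, it is the discounted Aumann–Maschler game.

We denote the value by $V^\star(b)$. A strategy of Player 2 is *optimal* at $b$ if it holds every strategy of Player 1 to at most $V^\star(b)$. It is *computable* if an algorithm can approximate its action probabilities at any given history to any requested precision.

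## A Dynamic Programming Formulation and the Main Result

The behavior of Player 2 in one stage at belief $b$ is described by a *stage law* $z=(z_j)_{j\in\mathcal A_2}$. Here $z_j(s)\ge0$ is the joint probability of state $s$ and action $j$, so that $\sum_j z_j=(1-b,b)$. We write $|z_j|=z_j(0)+z_j(1)$. After action $j$, the next belief is $\Phi(z_j(1)/|z_j|)$, where

$$\Phi(y)=(1-y)P_{01}+yP_{11}.$$

For a function $U$ on $[0,1]$ and $w\in\mathbb R_+^2$, let $\hat U(w)=|w|\,U(w(1)/|w|)$, with $\hat U(0)=0$. The Shapley operator is

$$(HU)(b)=\inf_z\Big[\max_{a}\sum_{s,j}z_j(s)\,r(s,a,j)+\gamma\sum_j\hat U(z_jP)\Big],\tag{1}$$

where $z$ ranges over the stage laws at $b$. We use the following standard facts; see (Aumann and Maschler 1995; Renault 2006; Horák et al. 2023).

**Proposition 1.** *The operator $H$ is monotone. For $\gamma\le1$, the value of the game with $T$ stages is $V_T=H^T0$, and $\hat V_T$ is Lipschitz in the $\ell_1$ norm with constant $\|r\|_\infty\sum_{t<T}\gamma^t$. For $\gamma<1$, the operator is a $\gamma$-contraction on bounded functions with fixed point $V^\star$.*

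We call a stage law *optimal* if it attains (1) for $U=V^\star$. A set $\mathcal B$ of representative beliefs is *closed* if every belief in $\mathcal B$ has an optimal stage law whose next beliefs lie in $\mathcal B$ with probability one. On a closed set, Player 2 can play optimally without any belief being rounded.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and a rational $2\times2$ stochastic matrix $P$. If the rows of $P$ are equal, then $V^\star(b)$ can be computed exactly in polynomial time from the rewards and the rational belief $b$. Otherwise, there is a single two-state game with these $\gamma$ and $P$ that has all of the following properties.*

*(a) Given rationals $b$ and $g$, each of the relations $V^\star(b)<g$, $V^\star(b)=g$, and $V^\star(b)>g$ is undecidable.*

*(b) Given a rational $b$ and an integer $k$ in unary, computing $V^\star(b)$ to within $2^{-k}$ is PSPACE-hard. It can be done in polynomial space.*

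*(c) At some rational belief, the value is rational but Player 2 has no computable optimal strategy.*

*(d) At some rational belief, the value is transcendental.*

*(e) It is undecidable whether a rational belief $b$ belongs to a finite closed set. When it does, the smallest size of such a set has no computable bound in terms of the bit length of $b$.*

We derive this theorem from a simulation result, which we present next.

## Our Approach to Encode a Machine in the Belief

A *machine* has finitely many control states and two stacks over the alphabet $\{-1,0,1\}$. Its *memory* is a sequence $\sigma=(d_0,d_1,\dots)$, where $d_i\in\{-1,0,1\}^2$ lists the two symbols at depth $i$. All but finitely many $d_i$ equal $(0,0)$.

For each control state $q$ and top pair $d_0$, the machine has a finite nonempty set of *options*. An option consists of a cost $\kappa\in\{-1,0,1\}$ and two *moves*, one of which is selected by a fair coin. A move specifies the next control state and, for each stack, a word of length at most two that replaces the top symbol. For a factor $\beta\in(0,1)$, the optimal cost $J$ is the unique bounded solution of

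$$J(q,\sigma)=\min_{\text{options}}\Big[\kappa+\frac\beta2\sum_{\text{both moves}}J(q',\sigma')\Big],\tag{2}$$

where $(q',\sigma')$ is the configuration after the move. An option is *optimal* if it attains the minimum.

A machine is *deterministic* if it always has a single option with two identical moves. Two stacks can hold the two halves of a tape, so deterministic machines simulate Turing machines with polynomial overhead.

**Theorem 2.** *Fix a machine, a rational $\gamma\in(0,1)$, and a rational $P$ with distinct rows. Let $N$ be a sufficiently large integer and let $\beta=N^{-4}$. There is a two-state game with these $\gamma$ and $P$, together with polynomial-time computable rationals $b(q,\sigma)$ and $g(q,\sigma)$, such that $b(\cdot)$ is injective and*

$$V^\star\big(b(q,\sigma)\big)=g(q,\sigma)+\beta J(q,\sigma)\quad\text{for all }(q,\sigma).\tag{3}$$

*Moreover, each option at $(q,\sigma)$ has an associated stage law at $b(q,\sigma)$ with the following properties.*

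- *The laws of different options use disjoint sets of actions.*
- *For each move of the option, a designated action has positive probability and leads to the belief $b(q',\sigma')$.*
- *The optimal stage laws at $b(q,\sigma)$ are exactly the mixtures of the laws of the optimal options.*

Stacks can be stored as digit expansions, and a machine step is then a piecewise affine map of the *plane* (Moore 1990; Koiran, Cosnard, and Garzon 1994). We only have one coordinate. Both stacks fit into one number $x$, but a step that pushes on one stack and pops the other is not piecewise affine in $x$. Hence it cannot be imposed directly by finitely many linear payoffs.

We impose it through the Fenchel–Young inequality. For a convex function $\varphi$ with conjugate $\varphi^*$,

$$\varphi(x+\zeta)+\varphi^*(x-\zeta)+\zeta^2\ge x^2.$$

By the rotation of Minty (1962), the equality set can be the graph of any $1$-Lipschitz map $x\mapsto\zeta$. A scaled machine step is such a map. Our key observation is that its $\varphi$ and $\varphi^*$ are self-similar under popping *both* stacks, which is a piecewise affine operation on one number. They can therefore be generated as continuation values by finitely many actions.

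**Remark 1.** *A large quadratic term is also used to prescribe optimal dynamics in growth theory (Boldrin and Montrucchio 1986; Mitra and Sorger 1999). In that setting, the stage payoff may be an arbitrary concave function. Here it has to come from two finite matrices.*

In the remainder of this section, we fix the machine, $P$ with distinct rows, and $\gamma\in(0,1]$. We include $\gamma=1$ for later use. The constants in $O(\cdot)$ do not depend on $N$ or on the memory, and all claims are for sufficiently large $N$. Note that $|J|\le2$.

### Nodes and Their Lines

We identify a memory $\sigma$ with the vector $(u,v)=\sum_i d_iN^{-i}\in\mathbb R^2$. Define the linear form $x(u,v)=3u+v$, which maps the nine possible pairs $d$ bijectively to $\{-4,\dots,4\}$. Also define the 18 linear forms

$$e(u,v)=\pm N^{-2}\big(3N^{k}u+N^{l}v\big),\qquad k,l\in\{-1,0,1\},$$

which we call *checkers*. They satisfy $e(\sigma)=O(1/N)$.

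Replacing the top symbol of a stack by a word of length $n$ multiplies its coordinate by $N^{1-n}$ and adds a constant. Consequently, every move satisfies

$$x(\sigma')=N^2e(\sigma)+\eta,\tag{4}$$

where the checker $e$ and the rational $\eta$ depend only on the move and on $d_0$.

A *mode* $m$ is a control state or a checker, and a *node* is a pair $\nu=(m,\sigma)$. Each node has a *position* $\xi_\nu$ and an affine function $\ell_\nu$. For a control state $q$, we set

$$\xi_{q,\sigma}=x(\sigma),\qquad \ell_{q,\sigma}(\xi)=2x(\sigma)\xi-x(\sigma)^2+J(q,\sigma)/N.$$

For a checker $e$, we write $X=x+e$ and $S=x-e$, and we set

$$\xi_{e,\sigma}=X(\sigma),\qquad \ell_{e,\sigma}(\xi)=\varphi_e(\sigma)+S(\sigma)\big(\xi-X(\sigma)\big),$$

$$\varphi_e(\sigma)=\sum_{i<i'}S(d_i)X(d_{i'})N^{-i-i'}+\frac12\sum_iS(d_i)X(d_i)N^{-2i}.$$

**Proposition 2.** *Let $\sigma^-=(d_1,d_2,\dots)$. For all real $\xi$ and $\zeta$,*

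$$\ell_{e,\sigma}(\xi)=S(d_0)\Big(\xi-\frac{X(d_0)}2\Big)+N^{-2}\,\ell_{e,\sigma^-}\big(N(\xi-X(d_0))\big),\tag{5}$$

$$\ell_{e,\sigma}(\xi+\zeta)+\ell_{-e,\sigma}(\xi-\zeta)=\big(2x(\sigma)\xi-x(\sigma)^2\big)-\big(2e(\sigma)\zeta-e(\sigma)^2\big).\tag{6}$$

*Further, if $\xi\ne\xi_{e,\sigma}$, then $\ell_{e,\tilde\sigma}(\xi)>\ell_{e,\sigma}(\xi)$ for some memory $\tilde\sigma$.*

*Proof.* Both sides of (5) have slope $S(d_0)+S(\sigma^-)/N=S(\sigma)$. At $\xi=X(\sigma)$, the argument on the right equals $X(\sigma^-)$. The two sides agree at this point, as we see by separating the terms with $i=0$ in $\varphi_e(\sigma)$.

Replacing $e$ by $-e$ exchanges $X$ and $S$, so $\varphi_e(\sigma)+\varphi_{-e}(\sigma)=X(\sigma)S(\sigma)$. With all forms evaluated at $\sigma$, the left side of (6) is thus

$$XS+S(\xi+\zeta-X)+X(\xi-\zeta-S)=2x\xi-2e\zeta-(x^2-e^2).$$

For the last claim, take $i$ such that $d_{i'}=(0,0)$ for all $i'\ge i$. Obtain $\tilde\sigma$ by changing $d_i$ to $\tilde d=(0,\pm1)$, with the sign of $\xi-X(\sigma)$. The function $\ell_{e,\cdot}$ of the all-zero memory vanishes, so repeated use of (5) gives

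$$\ell_{e,\tilde\sigma}(\xi)-\ell_{e,\sigma}(\xi)=N^{-2i}S(\tilde d)\Big(N^i\big(\xi-X(\sigma)\big)-\frac{X(\tilde d)}2\Big).$$

Since $S(\tilde d)=\pm1+O(1/N)$, this is positive for large $i$. □

### Rules

A *rule* $\rho$ belongs to a mode $m$ and a pair $d$. It has a list of *children* $i=1,\dots,n$, each with a mode $m_i$ and a weight $w_i>0$. It also has a polytope $D_\rho$ of points $(\xi,\xi_1,\dots,\xi_n)$ and an affine cost $f_\rho$ on this polytope. The polytope is defined by

$$|\xi-x(d)|\le\tfrac14,\qquad |\xi_i|\le5,$$

and by the equations below. A node $\nu=(m,\sigma)$ *matches* the rule if it has the rule's mode and $d_0=d$. In that case, we assign a node $\nu_i$ to each child. There are two kinds of rules.

**Checker rules.** For each checker $e$ and pair $d$, there is a rule with one child, of mode $e$ and weight $N^{-2}$. Its equation is $\xi_1=N(\xi-X(d))$ and its cost is $S(d)(\xi-X(d)/2)$. The child node is $(e,\sigma^-)$.

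**Machine rules.** For each control state $q$, pair $d$, and option, there is a rule with three children per move. For a move with next control state $q'$ and with $e,\eta$ as in (4), the children are as follows.

| Child node | Coordinate in $D_\rho$ | Weight |
|---|---|---|
| $(q',\sigma')$ | a free variable $y$ | $\beta/2$ |
| $(e,\sigma)$ | $\xi+N^{-2}(y-\eta)$ | $1/2$ |
| $(-e,\sigma)$ | $\xi-N^{-2}(y-\eta)$ | $1/2$ |

Each move has its own variable $y$. The cost of the rule is

$$f_\rho=\frac\kappa N+\frac\beta2\sum_{\text{both moves}}(\eta^2-2\eta y).$$

There are finitely many rules, their data are rational, and they do not refer to $J$.

**Proposition 3.** *Suppose that $\nu$ matches $\rho$. Then $(\xi_\nu,\xi_{\nu_1},\dots,\xi_{\nu_n})\in D_\rho$, and there is a constant $\delta(\nu,\rho)\ge0$ such that*

$$f_\rho+\sum_iw_i\,\ell_{\nu_i}(\xi_i)=\ell_\nu(\xi)+\delta(\nu,\rho)\quad\text{on all of }D_\rho.\tag{7}$$

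*The constant is zero for a checker rule. For a machine rule, it is zero if and only if the option is optimal at $\nu$.*

*Proof.* The position of a node with top pair $d_0$ is $x(d_0)+O(1/N)$, so the positions satisfy the inequalities of $D_\rho$. They satisfy the equations by (4) and the identity $X(\sigma^-)=N(X(\sigma)-X(d_0))$.

For a checker rule, (7) is (5). For a machine rule, consider one move. Let $x'=x(\sigma')$ and $\zeta=N^{-2}(y-\eta)$. By (4), we have $e(\sigma)=N^{-2}(x'-\eta)$, and hence

$$2e(\sigma)\zeta-e(\sigma)^2=\beta\,\big(2x'y-x'^2+\eta^2-2\eta y\big).$$

Substituting into (6), we obtain

$$\ell_{e,\sigma}(\xi+\zeta)+\ell_{-e,\sigma}(\xi-\zeta)+\beta\ell_{q',\sigma'}(y)+\beta(\eta^2-2\eta y)=2x(\sigma)\xi-x(\sigma)^2+\frac{\beta J(q',\sigma')}N.$$

We average over the two moves and add $\kappa/N$. This gives (7), where $N\delta(\nu,\rho)$ is the bracket in (2) minus $J(q,\sigma)$. □

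### Placing the Nodes in the Belief Space

Since the rows of $P$ differ, we have $\Phi(0)\ne\Phi(1)$. We give the modes distinct rational *centers* $\bar b_m$ strictly between these two numbers, independently of $N$. We also define scales $\theta_q=N^{-3}$ for control states and $\theta_e=N^{-2}$ for checkers.

We add two modes $*_0$ and $*_1$, which are entered when the state has been revealed. The mode $*_s$ has center $\Phi(s)$, scale $1$, and a single node, also denoted by $*_s$, with position $0$ and $\ell_{*_s}=0$. This node matches a single rule, which has no children, $D_\rho=\{0\}$, and $f_\rho=0$. Proposition 3 holds for it with $\delta=0$.

In mode $m$, the coordinate $\xi$ represents the belief $\bar b_m+\xi/N$. For a node $\nu$ of mode $m$, we define

$$b_\nu=\bar b_m+\frac{\xi_\nu}N,\qquad L_\nu(b)=\tau_m(b)+\theta_m\,\ell_\nu\big(N(b-\bar b_m)\big),\tag{8}$$

where $\tau_m(b)=b^2-b-(b-\bar b_m)^2$ is the tangent to $b^2-b$ at $\bar b_m$. The functions $L_\nu$ are affine with uniformly bounded coefficients. Our goal is a game in which $L_\nu$ supports $V^\star$ at $b_\nu$.

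**Proposition 4.** *Let $\rho$ be a rule of mode $m$, let $\xi$ be the first coordinate of a point of $D_\rho$, and let $b=\bar b_m+\xi/N$. If $\nu$ matches $\rho$ and $\nu'$ does not, then $L_\nu(b)>L_{\nu'}(b)$.*

*Proof.* On $[0,1]$, each function in (8) is within $O(1/N)$ of the tangent of its mode. If $\nu'$ has mode $m'\neq m$, it follows that

$$L_\nu(b)-L_{\nu'}(b)=(\bar b_m-\bar b_{m'})^2+O(1/N)>0.$$

Otherwise the two nodes have the same mode and different top pairs, which $x$ maps to integers $k\ne k'$. Up to $O(1/N)$, we have $\ell_\nu(\xi)=2k\xi-k^2$ for a control state and half of this for a checker. The same holds for $\nu'$ with $k'$. Since $|\xi-k|\le1/4$,

$$(2k\xi-k^2)-(2k'\xi-k'^2)=(\xi-k')^2-(\xi-k)^2\ge\tfrac12.$$

Thus $\ell_\nu(\xi)>\ell_{\nu'}(\xi)$, and the claim follows from (8). □

### Constructing the Game

**Actions of Player 2.** Each rule $\rho$, of mode $m$, contributes its own block of actions. The block has one action per child and one *revealing* action per state $s$. We assign the mode and node $*_s$ to the revealing action of $s$.

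A point of $D_\rho$ determines a stage law on this block at the belief $b=\bar b_m+\xi/N$. For child $i$, we set

$$z_i=\lambda_i\,(1-p_i,\;p_i),\qquad \lambda_i=\frac{\theta_mw_i}{\gamma\,\theta_{m_i}},\qquad p_i=\Phi^{-1}\Big(\bar b_{m_i}+\frac{\xi_i}N\Big).\tag{9}$$

The remaining probability of each state goes to its revealing action. Action $i$ then has probability $\lambda_i$ and leads to the belief $\bar b_{m_i}+\xi_i/N$. The revealing action of $s$ leads to $\Phi(s)=b_{*_s}$.

This stage law is well defined. First, $p_i\in[0,1]$ by the choice of the centers. Second, each $\lambda_i$ equals $N^{-2}/\gamma$, $N^{-4}/(2\gamma)$, or $N^{-1}/(2\gamma)$. A rule with children has $b$ bounded away from $0$ and $1$, so

$$\sum_i\lambda_i\le\min(b,1-b)\le\tfrac12.\tag{10}$$

The remaining probabilities are therefore nonnegative.

These stage laws form a rational polytope $Z_\rho$. If $\nu$ matches $\rho$, we write $z(\nu,\rho)$ for the law obtained from the point $(\xi_\nu,\xi_{\nu_1},\dots,\xi_{\nu_n})$. It is a stage law at $b_\nu$, and each of its actions $j$ leads to the belief $b_{\nu_j}$.

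**Costs.** The belief $b$ and all coordinates of $D_\rho$ are rational affine functions of $z\in Z_\rho$, and the entries of $z$ sum to one. Hence we can choose a rational vector $c=(c(s,j))$, block by block, such that

$$c\cdot z=\theta_mf_\rho+\tau_m(b)-\gamma\sum_j\hat\tau_{m_j}(z_jP)\quad\text{for all }z\in Z_\rho,$$

where $j$ ranges over the block of $\rho$. Combining this with (7)–(9), we obtain for every $\nu$ that matches $\rho$

$$c\cdot z+\gamma\sum_j\hat L_{\nu_j}(z_jP)=L_\nu(b)+\theta_m\,\delta(\nu,\rho)\quad\text{for all }z\in Z_\rho.\tag{11}$$

**Actions of Player 1.** We call a vector *legal* if it belongs to the cone

$$\mathcal K=\Big\{\sum_\rho t_\rho z^\rho \;\Big|\; t_\rho\ge0,\ z^\rho\in Z_\rho\Big\}.$$

This cone has finitely many rational generators. It therefore equals $\{z\mid h_a\cdot z\le0,\ a=1,\dots,A\}$ for some rational vectors $h_a$. We let $h_0=0$ and $\mathcal A_1=\{0,\dots,A\}$, and we define

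$$r(s,a,j)=c(s,j)+K\,h_a(s,j),$$

where the integer $K>0$ is fixed in Prop. 5 below. In words, Player 1 may bet that Player 2 violates one of the constraints. The maximum in (1) becomes

$$c\cdot z+K\operatorname{viol}(z),\qquad\text{where }\operatorname{viol}(z)=\max_a h_a\cdot z\ge0.$$

The violation is zero exactly when $z$ is legal. In that case, action $0$ attains the maximum.

## Analysis of the Value Function of the Constructed Game

We compare the value function with the envelope $W=\sup_\nu L_\nu$. The extension $\hat W$ is a supremum of linear forms with bounded coefficients, so it is subadditive and Lipschitz. Let

$$Q(z)=c\cdot z+\gamma\sum_j\hat W(z_jP).$$

Neither $W$ nor $Q$ depends on $K$.

**Proposition 5.** *Let $\gamma\in(0,1]$. For sufficiently large $K$, every stage law $z$ at every belief $b$ satisfies*

$$Q(z)+K\operatorname{viol}(z)\ge W(b)+\operatorname{viol}(z).\tag{12}$$

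*In particular, $HW\ge W$.*

*Proof.* For nonnegative $z$, let $\Delta(z)=Q(z)-\hat W(\sum_jz_j)$.

First, suppose that $z\in Z_\rho$ is a stage law at $b$. Since $W\ge L_{\nu_j}$, equation (11) gives $Q(z)\ge L_\nu(b)$ for every $\nu$ that matches $\rho$. By Prop. 4, the supremum of these numbers is $W(b)$. Thus $\Delta(z)\ge0$.

Next, suppose that $z=\sum_\rho t_\rho z^\rho$ is legal. The blocks are disjoint, so $Q(z)=\sum_\rho t_\rho Q(z^\rho)$. The subadditivity of $\hat W$ then gives $\Delta(z)\ge0$.

Finally, the error bound of Hoffman (1952) for linear inequalities provides a constant $C$ such that every $z$ is within distance $C\operatorname{viol}(z)$ of $\mathcal K$. Since $\Delta$ is Lipschitz and is nonnegative on $\mathcal K$, there is a constant $K_0$ with $\Delta(z)\ge-K_0\operatorname{viol}(z)$ for all nonnegative $z$. Any $K\ge K_0+1$ gives (12). □

**Proposition 6.** *Let $\gamma<1$. Then $V^\star\ge W$, and $V^\star(b_\nu)=L_\nu(b_\nu)$ for every node $\nu$. Every law $z(\nu,\rho)$ with $\delta(\nu,\rho)=0$ is optimal at $b_\nu$.*

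*Proof.* Propositions 1 and 5 give $V^\star=\lim_nH^nW\ge W$. Hence the numbers $E_\nu=V^\star(b_\nu)-L_\nu(b_\nu)$ are nonnegative. They are also uniformly bounded.

By Prop. 3, every node $\nu$ matches a rule $\rho$ with $\delta(\nu,\rho)=0$. We insert the legal law $z=z(\nu,\rho)$ into (1) and subtract (11), which gives

$$E_\nu\le\gamma\sum_j|z_j|\,E_{\nu_j}.\tag{13}$$

It follows that $\sup_\nu E_\nu\le\gamma\sup_\nu E_\nu$, so every $E_\nu$ is zero. Thus (13) is an equality, which means that $z$ is optimal. □

The next proposition shows that Player 2 has no other way to play optimally.

**Proposition 7.** *Let $\gamma<1$ and $\nu=(q,\sigma)$ for a control state $q$. The optimal stage laws at $b_\nu$ are exactly the mixtures of the laws $z(\nu,\rho)$ with $\delta(\nu,\rho)=0$.*

*Proof.* Such mixtures are legal and their components use disjoint blocks, so they are optimal by Prop. 6.

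Conversely, let $z$ be optimal. By Prop. 6 and (12),

$$L_\nu(b_\nu)=V^\star(b_\nu)\ge Q(z)+K\operatorname{viol}(z)\ge L_\nu(b_\nu)+\operatorname{viol}(z).$$

Hence $z$ is legal and $Q(z)=L_\nu(b_\nu)$. Write $z=\sum_\rho t_\rho z^\rho$, where $z^\rho\in Z_\rho$ is a stage law at a belief $b^\rho$. We have $\sum_\rho t_\rho=1$ and $\sum_\rho t_\rho b^\rho=b_\nu$. Since $L_\nu$ is affine,

$$\sum_\rho t_\rho Q(z^\rho)=\sum_\rho t_\rho L_\nu(b^\rho).$$

On the other hand, $Q(z^\rho)\ge W(b^\rho)\ge L_\nu(b^\rho)$ for every $\rho$. Both inequalities are therefore equalities whenever $t_\rho>0$.

Fix such a rule $\rho$. By Prop. 4, the equality $W(b^\rho)=L_\nu(b^\rho)$ implies that $\nu$ matches $\rho$. Comparing $Q(z^\rho)=L_\nu(b^\rho)$ with (11), we find that $\delta(\nu,\rho)=0$. We also find that $W=L_{\nu_i}$ at the next belief of each child $i$, because $\lambda_i>0$.

For the children that are checkers, the last claim of Prop. 2 now forces $\xi_i=\xi_{\nu_i}$. For each move, this means that

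$$\xi\pm N^{-2}(y-\eta)=x(\sigma)\pm e(\sigma)$$

with both signs. Thus $\xi=x(\sigma)$ and, by (4), $y=x(\sigma')$. We conclude that $z^\rho=z(\nu,\rho)$. □

*Proof of Theorem 2.* Define

$$b(q,\sigma)=\bar b_q+\frac{x(\sigma)}N,\qquad g(q,\sigma)=\tau_q\big(b(q,\sigma)\big)+N^{-3}x(\sigma)^2.$$

Both are computable in polynomial time. The map $b(\cdot)$ is injective because the centers are distinct and $x(\sigma)$ is a finite expansion in the large base $N$ with digits in $\{-4,\dots,4\}$. Equation (3) follows from Prop. 6 and (8). We associate with an option the law $z(\nu,\rho)$ of its machine rule. The three properties then follow from (9) and Prop. 7. □

## Consequences for Exact Solution and Belief Aggregation

*Proof of Theorem 1.* If the rows of $P$ are equal, then $\Phi$ is constant and (1) gives

$$V^\star(b)=V_1(b)+\frac{\gamma}{1-\gamma}V_1(\Phi(0)).$$

Each of the two one-stage values is the value of a linear program of polynomial size.

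Now suppose that the rows differ. We describe machines for each property and apply Theorem 2 once, to their disjoint union. The initial control state selects the machine. All costs are zero unless stated otherwise, and a machine that has finished stays in a fixed configuration at zero cost.

**(a)** Take a deterministic universal machine that pays $1$ when the simulated program halts. For the initial configuration $(q,\sigma)$ of a program, $J(q,\sigma)$ is positive if the program halts and zero otherwise. By (3), the relations $>$ and $=$ are undecidable. A copy that pays $-1$ handles the relation $<$.

**(b)** The machine reads a quantified Boolean formula and assigns its variables in order. It uses options for existential variables and the coin for universal ones. It then pays $1$ if the assignment falsifies the quantifier-free part. All runs finish within $t$ steps, where $t$ is polynomial in the length of the formula.

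If the formula is true, then $J=0$. If it is false, then for every policy some sequence of coin outcomes leads to the payment, so $J\ge(\beta/2)^t$. By (3), an approximation of $V^\star$ to $O(t)$ bits distinguishes the two cases. Deciding such formulas is PSPACE-hard (Stockmeyer and Meyer 1973).

For the upper bound, $V_T$ is within $2^{-k-1}$ of $V^\star$ for some $T=O(k)$. In the recursion (1) for $V_T$, restrict the conditional action probabilities of Player 2 to multiples of $2^{-k'}$. By the Lipschitz bound in Prop. 1, each level adds an error of $O(2^{-k'})$, so some $k'=O(k)$ suffices. We evaluate the resulting recursion depth first on unnormalized beliefs. All numbers have a common denominator of polynomial bit length, so the evaluation takes polynomial space.

**(c)** The machine flips coins to generate an integer $n\ge0$, each with positive probability, using a single option at every step. It then reaches a configuration with two options, which record a guess $0$ or $1$. Finally, it runs program $n$ on input $n$. It pays $1$ if the program halts with an output in $\{0,1\}$ that differs from the guess.

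For every $n$, at least one guess is free. Thus $J=0$ at the initial configuration, and the value at the corresponding belief is rational. If program $n$ outputs a bit on input $n$, then that bit is the only optimal guess.

Let $\pi_2$ be an optimal strategy at this belief. Consider a history $h$ of action pairs that has positive probability when Player 1 plays its actions in $h$ against $\pi_2$. Let $b_h$ be the belief after $h$, and let $z$ be the conditional law of the current state and the next action of Player 2. Let $Y(h)$ be the supremum of Player 1's expected continuation reward against $\pi_2$. Then $Y(h)\ge V^\star(b_h)$ and

$$Y(h)=\max_a\Big[\sum_{s,j}z_j(s)\,r(s,a,j)+\gamma\sum_j|z_j|\,Y(h,a,j)\Big].\tag{14}$$

Suppose that $Y(h)=V^\star(b_h)$ and that $b_h$ is the belief of a machine configuration, as is true initially. By (14), the law $z$ is optimal, so it has the form given in Prop. 7. In particular, it is legal, and action $0$ maximizes the stage reward. Taking $a=0$ in (14) then shows that $Y(h,0,j)=V^\star(b_{h,0,j})$ whenever $|z_j|>0$.

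Let $h_n$ be the history in which Player 1 always plays $0$ and Player 2 plays the designated actions of a sequence of moves that generates $n$. This history is computable from $n$. By induction, it has positive probability, and the stage law at $h_n$ is a mixture of the laws of the optimal guesses.

If $\pi_2$ were computable, we could approximate to within $1/3$ the conditional probability that it plays in the block of guess $1$ at $h_n$. Rounding would give a total computable function $\psi:\mathbb N\to\{0,1\}$ such that $\psi(n)$ is the output of program $n$ on input $n$ whenever this output is a bit. Taking $n$ to be a program for $1-\psi$ gives a contradiction.

**(d)** Take a deterministic machine that, for $i=1,2,\dots$, counts to $i!$ and then pays $1$. Its payment times satisfy $t_i\ge i!$, so the ratios $t_{i+1}/t_i$ are unbounded. The $i$th partial sum of $J=\sum_iN^{-4t_i}$ is a multiple of $N^{-4t_i}$, and its error lies in $(0,2N^{-4t_{i+1}}]$. Hence $J$ is a Liouville number and is transcendental. By (3), so is the value.

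**(e)** Take a deterministic universal machine with a step counter, so that no configuration repeats before the program halts. Let $b$ be the belief of an initial configuration. By Theorem 2, every closed set that contains $b$ contains the belief of each configuration of the run, and distinct configurations have distinct beliefs. Such a set is therefore infinite if the program does not halt. If the program halts after $t$ steps, the set has at least $t$ elements.

In the halting case, only finitely many nodes are reachable from the initial node by passing to children. Indeed, the run has finitely many configurations, and a checker node only leads to nodes with a popped memory. By Prop. 6, the beliefs of these nodes, together with $\Phi(0)$ and $\Phi(1)$, form a finite closed set.

Hence $b$ belongs to a finite closed set if and only if the program halts. A computable bound on the smallest size would bound $t$ and would thereby decide the halting problem. □

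**Remark 2.** *When $P$ is the identity, the prior can be moved into the payoffs. Multiplying the rewards in states $0$ and $1$ by $2(1-b)$ and $2b$ gives a game with the same value at the prior $1/2$. Subtracting $(1-\gamma)g$ from all rewards then lowers the value by $g$. It is therefore undecidable whether a discounted Aumann–Maschler game with two equally likely payoff matrices, of a certain fixed size, has value zero.*

### The Finite-Horizon Game

The same construction shows that the exponential dependence on the horizon in exact methods cannot be made polynomial unless P = PSPACE.

**Theorem 3.** *There is a fixed two-state Aumann–Maschler game for which the following problem is PSPACE-hard. Given rationals $b$ and $g$ and a horizon $T$ in unary, decide whether the undiscounted $T$-stage value satisfies $V_T(b)\ge g$.*

*Proof.* We apply the construction to the machine in (b), with $\gamma=1$ and $P$ the identity. The modes $*_0$ and $*_1$ have centers $0$ and $1$. By Prop. 4, we have $W(0)=W(1)=0$, so $W\le0$ by convexity. Propositions 1 and 5 then give $V_T=H^T0\ge H^TW\ge W$.

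Let $E^T_\nu=V_T(b_\nu)-L_\nu(b_\nu)\ge0$. As in (13), we have $E^T_\nu\le\sum_j|z_j|E^{T-1}_{\nu_j}$. The node $*_s$ leads only to itself and has $E^0_{*_s}=0$, so $E^T_{*_s}=0$ for all $T$. By (10), the actions that are not revealing have total probability at most $1/2$. Since $E^0_\nu\le1$ by (8), induction gives $E^T_\nu\le2^{-T}$. In other words,

$$0\le V_T\big(b(q,\sigma)\big)-g(q,\sigma)-\beta J(q,\sigma)\le2^{-T}.$$

Choose $T=O(t)$ with $2^{-T}<\beta(\beta/2)^t$. Then $V_T(b(q,\sigma))\ge g(q,\sigma)+\beta(\beta/2)^t$ if and only if the formula is false. □

## Discussion of the Results

The results have the following implications and limits.

- *The state space is minimal.* With one state, a one-sided POSG is a repeated matrix game and is solved by linear programming. With full observability, the discounted value is algebraic for any number of states (Bewley and Kohlberg 1976). One hidden bit is enough to lose both decidability and algebraicity.
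- *Approximation remains possible.* For a fixed two-state game, the error bound of Hammar and Alpcan (2026) gives error $\epsilon$ with $O(1/\epsilon)$ representative beliefs. Theorem 1(b) rules out running time polynomial in $\log(1/\epsilon)$ for every method, unless P = PSPACE. Theorem 1(c) concerns exactly optimal strategies only.
- *The results are worst-case.* Our payoff matrices are large and depend on $\gamma$ and $P$. We make no claim about particular small games, such as the two-state stopping game of Hammar and Alpcan. We also make no claim about two-state POMDPs, since the construction relies on the informed opponent.

## Conclusion

We show that the belief about a single hidden bit can execute an arbitrary two-stack machine under optimal play. As a result, the exact value of discounted one-sided POSGs is undecidable with two states, even for repeated games with public actions. Among uncontrolled two-state chains, only those with equal rows escape this result. It remains open how few actions suffice for undecidability, and whether the uninformed player in these games always has a computable optimal strategy.

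## References

Ashkenazi-Golan, G.; Rainer, C.; and Solan, E. 2020. Solving Two-State Markov Games with Incomplete Information on One Side. *Games and Economic Behavior*, 122.

Aumann, R. J.; and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.

Bewley, T.; and Kohlberg, E. 1976. The Asymptotic Theory of Stochastic Games. *Mathematics of Operations Research*, 1(3).

Blondel, V. D.; and Canterini, V. 2003. Undecidable Problems for Probabilistic Automata of Fixed Dimension. *Theory of Computing Systems*, 36(3).

Boldrin, M.; and Montrucchio, L. 1986. On the Indeterminacy of Capital Accumulation Paths. *Journal of Economic Theory*, 40(1).

Bovy, E. M.; Probine, C.; Suilen, M.; Topcu, U.; and Jansen, N. 2026. On the Complexity Gap Between POMDPs and Multi-Environment POMDPs. arXiv:2610.15010.

Bressaud, X.; and Quas, A. 2017. Dynamical Analysis of a Repeated Game with Incomplete Information. *Mathematics of Operations Research*, 42(4).

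Hammar, K.; and Alpcan, T. 2026. Scalable Solutions to Zero-Sum Partially Observable Stochastic Games Through Belief Aggregation with Approximation Guarantees. In *AAAI Conference on Artificial Intelligence*.

Hoffman, A. J. 1952. On Approximate Solutions of Systems of Linear Inequalities. *Journal of Research of the National Bureau of Standards*, 49(4).

Horák, K.; Bošanský, B.; Kovařík, V.; and Kiekintveld, C. 2023. Solving Zero-Sum One-Sided Partially Observable Stochastic Games. *Artificial Intelligence*, 316.

Hörner, J.; Rosenberg, D.; Solan, E.; and Vieille, N. 2010. On a Markov Game with One-Sided Information. *Operations Research*, 58(4).

Koiran, P.; Cosnard, M.; and Garzon, M. 1994. Computability with Low-Dimensional Dynamical Systems. *Theoretical Computer Science*, 132.

Li, L.; and Shamma, J. 2014. LP Formulation of Asymmetric Zero-Sum Stochastic Games. In *IEEE Conference on Decision and Control*.

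Madani, O.; Hanks, S.; and Condon, A. 2003. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artificial Intelligence*, 147.

Mayberry, J. P. 1967. Discounted Repeated Games with Incomplete Information. In Mathematica Report ST-116, U.S. Arms Control and Disarmament Agency.

Minty, G. J. 1962. Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, 29(3).

Mitra, T.; and Sorger, G. 1999. Rationalizing Policy Functions by Dynamic Optimization. *Econometrica*, 67(2).

Moore, C. 1990. Unpredictability and Undecidability in Dynamical Systems. *Physical Review Letters*, 64(20).

Papadimitriou, C. H.; and Tsitsiklis, J. N. 1987. The Complexity of Markov Decision Processes. *Mathematics of Operations Research*, 12(3).

Renault, J. 2006. The Value of Markov Chain Games with Lack of Information on One Side. *Mathematics of Operations Research*, 31(3).

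Rote, G. 2025. Probabilistic Finite Automaton Emptiness Is Undecidable for a Fixed Automaton. In *Mathematical Foundations of Computer Science*.

Stockmeyer, L. J.; and Meyer, A. R. 1973. Word Problems Requiring Exponential Time. In *ACM Symposium on Theory of Computing*.
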